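# When Does Creator Competition Favor Lower Bias? Optimal Regularization in Multi-User Recommendation Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that estimates user embeddings by ridge regression also decides what its creators compete for. Wang, Xu and Li (2025) showed that competition can lower the welfare-optimal penalty for a single user, and argued from simulations that the same holds in a market. We determine when it does, for a population of users in any dimension $d\ge3$ and $n$ creators in symmetric equilibrium under exposure rewards.

If the Gaussian prior behind ridge regression is correct, then as ratings accumulate, competition multiplies the optimal penalty by an explicit constant $\kappa$. This constant does not depend on the catalog, the noise level or the prior scale. For top-1 recommendation, $1/2<\kappa<1$ for every $n\ge3$. Under welfare-aligned rewards there is no discount.

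For an arbitrary smooth population and many creators, we give a formula for the optimal penalty. In large trend markets competition drives it to zero. In large niche markets competition drives it to infinity, so the lower-bias conclusion is reversed.

## 1 Introduction

Regularization is usually tuned with the content held fixed. On a creator platform, however, the estimated embeddings also determine what is worth producing. Wang, Xu and Li (2025) formalized this by comparing two welfare-optimal ridge penalties: $\lambda^*_{\rm non}$ for a fixed catalog, and $\lambda^*_{\rm str}$ for an equilibrium catalog. Their advice is that $\lambda^*_{\rm str}$ should generally be the smaller.

Their theorems concern one user and two content types, and the multi-user conclusion rests on extrapolation and experiments. With one user, creators simply copy that user's estimate. With many users they must divide a market. The equilibrium then has no known closed form, and it moves with the penalty. Does competition still favor lower bias, and by how much?

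We first study a population for which ridge regression is exactly Bayesian. One penalty $\lambda_0$ is then optimal for every fixed catalog, so any departure from $\lambda_0$ is caused by the creators' response. We then treat general populations. The main takeaways are:

1. **A universal discount.** With a correct prior and many ratings, $\lambda^*_{\rm str}/\lambda_0\to\kappa\in(1/2,1)$, already with three creators (Theorem 4.2). For any fixed skewed set of rated items, $\lambda^*_{\rm str}<\lambda_0$ once creators are numerous (Theorem 4.3).
2. **The reward causes the discount.** It disappears when creators are paid their marginal contribution (Proposition 4.4).
3. **A general formula and a reversal.** For any smooth population, an explicit crowding index gives the sign and size of the shift (Theorem 4.5). In large markets, competition reverses the non-strategic prescription for both trend and niche populations (Corollary 4.6).

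## 2 Related Works

**Bias-variance tradeoff.** The closest work is Wang, Xu and Li (2025). We take from it the estimator, the welfare objective, the two platforms and the trend/niche distinction. Feng et al. (2022) and Iyer and Ke (2024) let competing firms choose their own estimators. Cyffers et al. (2025) optimize ridge penalties under performative shifts in regression, without a game among suppliers. Haupt (2025) studies noisy preference measurement with fixed content.

**Content recommendation and online platforms.** Hron et al. (2023) and Jagadeesan et al. (2023) study creators competing over given embeddings. We follow the latter in using symmetric mixed equilibria. Eilat and Rosenfeld (2023) use a diversity regularizer to steer creators. Yao et al. (2023) show that common rewards attract too many creators to popular topics, and design the welfare-aligned mechanism BRCM. They leave inaccurate scores as an open question.

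**Other competition frameworks.** Our creators play a location game. In several such games, many sellers are known to mimic the distribution of buyers (Osborne and Pitchik, 1986; Frongillo et al., 2026), while optimal quantization calls for a flatter distribution (Zador, 1982). Limit statements of this kind cannot locate the optimal penalty, which depends on much smaller welfare differences. We build high-order approximate equilibria and compare them with exact ones by a monotonicity argument in the style of Lasry and Lions (2007). Anantharam and Baccelli (2020) use a related concavity property in Poisson location games.

## 3 Model

### 3.1 Preliminaries

Fix $d\ge3$ and put $D=d-1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. Densities and integrals on $\mathbb S$ refer to the uniform probability measure.

There is a unit mass of users. Their embeddings $u\in\mathbb R^d$ have a positive Schwartz density $\mu$, such as a finite Gaussian mixture. Each user rates items $v_1,\dots,v_N\in\mathbb S$. The ratings are $R_j=u\cdot v_j+\epsilon_j$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. The platform computes
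$$\hat u_\lambda=(G+\lambda I)^{-1}\sum_jR_jv_j,\qquad G=\sum_jv_jv_j^\top .$$
Only the direction of $\hat u_\lambda$ matters, so we allow $\lambda\in[0,\infty]$.

We assume that $G$ is invertible and is not a multiple of $I$. (If it is a multiple of $I$, the penalty has no effect.) Put $M=NG^{-1}$. The **data-rich limit** means that $N\to\infty$ and $M$ converges to a positive definite matrix that is not a multiple of $I$.

### 3.2 Content Creator Competition with Many Users

**User welfare.** Items are ranked by their inner product with $\hat u_\lambda$, with ties broken uniformly. Rank $k$ receives attention $r_k$, where $1=r_1\ge r_2\ge\dots\ge0$. Welfare is $\mathbb E\sum_kr_k\,u\cdot s_{(k)}$, where $s_{(k)}$ is the item at rank $k$.

**Creator utility and equilibrium.** Each of $n\ge3$ creators picks an item in $\mathbb S$ and earns the total attention it receives. Let $\pi_\rho(s)$ be the payoff of $s$ when the rivals draw independently from $\rho$, and put $\bar r=\sum_{k\le n}r_k$. Since $\int\pi_\rho\,d\rho=\bar r/n$, the strategy $\rho$ is a symmetric Nash equilibrium exactly when $\pi_\rho\le\bar r/n$ everywhere.

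**Attention profiles.** We consider two families.

- *Geometric:* $r_k=\delta^{k-1}$ with $0\le\delta<1$.
- *Regular top-$K$:* $r_K>0=r_{K+1}$, and for all $y\ge0$,
$$P(y)=\sum_{k\le K}(r_k-2r_{k+1}+r_{k+2})\frac{y^{k-1}}{(k-1)!}>0.$$
For this family, $n$ is taken sufficiently large.

Top-1 recommendation belongs to both families. The other profile in the main experiments of Wang et al., $K=5$ with $r_k=1/\log_2(k+1)$, is regular: $P(y)\ge .238+.061y-.0572y^3+.0161y^4$, and the last two terms sum to at least $-.06$ for $y\le1$ and at least $-.28$ for $y\ge1$.

Compared with Wang et al., we use a continuum of users and mixed strategies, drop the nonnegativity constraint, and allow $N\ne n$. For $K=1$ our reward is their $M^3(\mathrm{expo.})$.

### 3.3 Non-Strategic vs. Strategic Platforms

**Definition 3.1.** The *non-strategic platform* ranks $v_1,\dots,v_N$ and obtains welfare $W_{\rm non}(\lambda)$. The *strategic platform* ranks the items produced in symmetric equilibrium and obtains $W_{\rm str}(\lambda)$. We write $\lambda^*_{\rm non}$ and $\lambda^*_{\rm str}$ for arbitrary global maximizers.

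Lemma A.2 shows that $W_{\rm str}$ is well defined and continuous.

## 4 Theories

Call the population **well specified** if $\mu=\mathcal N(0,\tau^2I)$, and put $\lambda_0=\sigma^2/\tau^2$. In that case $\hat u_{\lambda_0}$ is the posterior mean of $u$.

For a general population, let $f_0$ be the density of $\theta=u/|u|$, and let $w(\theta)=\mathbb E[\,|u|\mid\theta\,]$. A small penalty moves directions along the tangent field
$$\xi(\theta)=(\theta^\top M\theta)\,\theta-M\theta .$$
Define
$$a=\mathbb E\big[|u|\,|\xi(\theta)|^2\big]>0,\qquad b=\sigma^2\!\int_{\mathbb R^d}\xi(u/|u|)\cdot M\nabla\mu(u)\,du,$$
and the **crowding index**
$$\Xi=-\int f_0\;\xi\cdot\nabla\big(wf_0^{-2/D}\big).$$
In the data-rich limit, these are evaluated at the limit of $M$.

### 4.1 Non-Strategic Platform Analysis

**Theorem 4.1.**

(i) For a well-specified population, $\lambda_0$ maximizes $W_{\rm non}$. It is the only maximizer unless some nonzero $v_i-v_j$ is an eigenvector of $G$.

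(ii) Take any population and a top-$K$ profile. In the data-rich limit, if the covering radius of $\{v_j\}$ in $\mathbb S$ tends to zero, then $\lambda^*_{\rm non}\to(b/a)_+$.

### 4.2 Strategic Platform Analysis

Let $p(t)\propto(1-t^2)^{(d-3)/2}$ and $F(t)$ be the density and distribution function of one coordinate of a uniform point of $\mathbb S$. An item that beats each rival independently with probability $z$ has expected attention
$$\Phi(z)=\sum_{k\le n}r_k\binom{n-1}{k-1}(1-z)^{k-1}z^{n-k}.$$
For $j=1,2$, define on $[-1,1]$
$$d\nu_j=\Phi^{(j)}(F(t))\,(1-t^2)^2\,p(t)^{j+1}\,dt,\qquad m_j=\frac{\int t^2\,d\nu_j}{\int d\nu_j}.$$
Finally, put
$$H_0=n\!\int t\,\Phi(F)\,p\,dt,\qquad A=\frac{2dn}{D^2m_2^2}\int t^2\,d\nu_1,\qquad \kappa_*=\frac12\Big(1+\frac{D\,m_2}{d\,m_1}\Big).$$
Both $H_0$ and $A$ are positive.

**Theorem 4.2 (Universal discount).** Fix $n$ and a well-specified population. In the data-rich limit,
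$$\lambda^*_{\rm str}=\kappa\,\lambda_0+O(N^{-1/2}),\qquad \kappa=\frac{H_0+A\kappa_*}{H_0+A}.$$
We have $1/2<\kappa<1$ for every geometric profile and every $n\ge3$. The same holds for every regular top-$K$ profile and all large $n$.

**Remark.** The factor $\kappa$ depends only on $n$, $d$ and the attention profile. For example, top-1 recommendation with $n=d=3$ gives $m_1=m_2=1/7$, $H_0=1/2$, $A=42/5$ and $\kappa=75/89$.

**Theorem 4.3 (Any amount of data).** Fix $v_1,\dots,v_N$, a well-specified population and a regular top-$K$ profile. There is $c>0$ such that, as $n\to\infty$,
$$\lambda^*_{\rm str}=\lambda_0-(c+o(1))\,n^{-2/D}.$$

**Proposition 4.4 (Aligned rewards).** Suppose each creator is instead paid her marginal contribution to estimated welfare $\mathbb E\sum_kr_k\,\hat u_\lambda\cdot s_{(k)}$, as under BRCM. For a well-specified population and any $n$ and $N$, every symmetric equilibrium at $\lambda_0$ maximizes welfare over all penalties and all symmetric strategies.

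We now drop the assumption that the prior is correct. Let $\vartheta$ be the volume of the unit ball of $\mathbb R^D$ divided by the area of $\mathbb S$, and put
$$C_r=\frac{\vartheta^{-2/D}}{D\,\bar r}\sum_{k\le K}r_k\frac{\Gamma(k+2/D)}{\Gamma(k)}.$$

**Theorem 4.5 (General populations).** Take any population and a regular top-$K$ profile. In the data-rich limit, let $n\to\infty$ with $N$ bounded by a fixed power of $n$. Then
$$\lambda^*_{\rm str}=\frac1a\Big(b-\big(C_r\,\Xi+o(1)\big)\,N\,n^{-2/D}\Big)_++o(1).$$

To interpret this, let $\mu=\mathcal N(\bar u,\tau^2I)$, where $\bar u\ne0$ is an eigenvector of the limit of $M$. Call this a **trend market** if its eigenvalue is below the average eigenvalue, and a **niche market** if it is above. The direction best represented in the catalog gives a trend market, and the worst represented gives a niche market.

**Corollary 4.6 (Reversal).** Assume the hypotheses of Theorems 4.1(ii) and 4.5, and that $Nn^{-2/D}\to\infty$. With $\lambda_0=\sigma^2/\tau^2$:

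| | Non-strategic | Strategic |
|---|---|---|
| Trend market | $\lim\lambda^*_{\rm non}>\lambda_0$ | $\lambda^*_{\rm str}\to0$ |
| Niche market | $\lim\lambda^*_{\rm non}<\lambda_0$ | $\lambda^*_{\rm str}=\Theta(Nn^{-2/D})\to\infty$ |

**Remark.** Wang et al. have one rated item per creator, so $N=n$, and the growth condition then holds for every $d\ge4$. Three entries of the table agree in direction with their single-user analysis. The fourth does not: their advice to keep both penalties small for niche users fails in a large market.

### 4.3 Intuitive Analysis

The penalty affects welfare through ranking and through supply. Near the statistically best penalty, the ranking loss is of second order. Exposure rewards make supply inefficient, so the supply effect is of first order. In Theorem 4.2, ranking calls for $\lambda_0$ and supply calls for $\kappa_*\lambda_0$. The optimum averages the two with weights $H_0$ and $A$.

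With many creators, content roughly follows the density of estimated tastes. A user at $\theta$ then loses an amount proportional to $wf_0^{-2/D}$ from imperfect matches. The index $\Xi$ is positive when the penalty moves estimates, and hence creators, toward users who are already well served. In a niche market the penalty disperses the crowd, and bias is useful.

Even when true tastes are isotropic, posterior means concentrate along well-measured directions, so estimation itself creates a crowd. This effect needs many users. If all creators copy the estimate of a single user drawn from a correct prior, then $\lambda_0$ remains optimal.

## 5 Conclusion

In the regimes studied here, competition favors lower bias when the estimator's bias reinforces the crowding of creators. That is the case under a correct prior, where the discount is universal, and in trend markets. In niche markets the opposite holds.

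The comparisons under exposure rewards are asymptotic in the number of ratings or of creators, and they concern symmetric equilibria. We leave open whether $\lambda^*_{\rm str}<\lambda_0$ under a correct prior when both numbers are small.

## A Omitted Proofs

**Additional notations.** Put $\ell=\lambda/N$, $\varepsilon=1/N$ and $B=I+\ell M$. Then $\hat u_\lambda=B^{-1}\hat u_0$, where $\hat u_0$ is $u$ plus $\mathcal N(0,\varepsilon\sigma^2M)$ noise. We treat $\ell,\varepsilon,M$ as free parameters, and all estimates are uniform for $M$ near its limit. Write $\hat u=\hat u_\lambda$, and let $f$ be the density of $\hat u/|\hat u|$.

For a catalog $\mathbf s$, let $H_{\mathbf s}(y)$ be the sum over $k$ of $r_k$ times the $k$-th largest $y\cdot s_j$. This function is convex and positively 1-homogeneous, and the welfare of the catalog is $\mathbb E[u\cdot\nabla H_{\mathbf s}(\hat u)]$. Every convex 1-homogeneous $H$ satisfies
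$$y\cdot\nabla H(y')\le H(y)=y\cdot\nabla H(y).\tag{1}$$

Let $H_\rho$ be the mean of $H_{\mathbf s}$ over $n$ independent draws from $\rho$. Put $F^\rho_\theta(t)=\rho\{s:\theta\cdot s\le t\}$ and $\Psi(z)=\int_0^z\Phi$. The distribution of order statistics gives
$$H_\rho(\theta)=\bar r-n\int_{-1}^1\Psi(F^\rho_\theta(t))\,dt.\tag{2}$$

The function $\Phi$ is nondecreasing, with $0<\Phi\le1$ on $(0,1]$. Both attention families also satisfy
$$\Phi''\ge\gamma\,\Phi\quad\text{for some }\gamma>0.\tag{3}$$
For geometric profiles this follows from $\Phi(z)=(\delta+(1-\delta)z)^{n-1}$. For regular profiles, put $y=n(1-z)/z$. Then $\Phi/z^{n-1}$ and $\Phi''/((n-1)(n-2)z^{n-3})$ are polynomials of degree $K-1$ in $y$ whose coefficients converge as $n\to\infty$. The second tends to $P$, which is positive and has positive leading coefficient. So (3) holds with $\gamma=1$ for large $n$.

### A.1 Two lemmas

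**Lemma A.1.** There is a function $Q$ on $\mathbb S$ such that
$$\mathbb E[u\cdot\nabla H(\hat u)]=\int HQ$$
for every Lipschitz, positively 1-homogeneous $H$. The functions $f>0$ and $Q$ are smooth in $(\theta,B,\varepsilon,M)$ for $B,M\succ0$ and $\varepsilon\ge0$, and are unchanged by rescaling $B$.

Put $U(\ell,\varepsilon)=\int Q=\mathbb E[u\cdot\hat u/|\hat u|]$. Then $U(\ell,0)<U(0,0)$ for $\ell\ne0$, and at $\ell=\varepsilon=0$,
$$Q=wf_0,\quad\partial_\ell Q=0,\quad\partial_\ell f=-\operatorname{div}(f_0\xi),\quad\partial_\ell^2U=-a,\quad\partial_\varepsilon\partial_\ell U=b.\tag{4}$$

By rescaling, $\ell\in[0,\infty]$ corresponds to a compact set of matrices $B/\operatorname{tr}B$.

*Proof.* Let $\mu_\varepsilon$ be the density of $\hat u_0$. Its Fourier transform shows that it depends smoothly on $(\varepsilon,M)$ as a Schwartz function. Differentiating the Gaussian kernel gives Tweedie's formula,
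$$\mathbb E[u\mid\hat u_0=y]\,\mu_\varepsilon(y)=y\,\mu_\varepsilon(y)+\varepsilon\sigma^2M\nabla\mu_\varepsilon(y)=:J_0(y).$$
With $J(y)=\det B\cdot J_0(By)$, the expectation in the lemma is $\int_{\mathbb R^d}\nabla H\cdot J=-\int_{\mathbb R^d}H\operatorname{div}J$. So we may take
$$Q(\theta)=-\operatorname{area}(\mathbb S)\int_0^\infty t^d\operatorname{div}J(t\theta)\,dt.$$
The density $f$ is likewise a radial integral of a positive Schwartz function. This gives smoothness. Scale invariance holds because $\nabla H$ is 0-homogeneous.

For $H$ smooth away from the origin, $u\cdot\nabla H(u)=H(u)$ and $\nabla^2H(u)\,u=0$. Testing against all such $H$ gives the first two identities in (4).

At $\ell=0$, the direction of $B^{-1}y$ has velocity $\xi(y/|y|)$. This gives the third identity. Since $y\perp\xi$, it also gives $\partial_\ell U(0,\varepsilon)=\varepsilon\sigma^2\int\xi\cdot M\nabla\mu_\varepsilon$, and hence the fifth.

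Finally,
$$U(\ell,0)=\mathbb E|u|-\tfrac12\,\mathbb E\Big[|u|\,\Big|\tfrac{B^{-1}u}{|B^{-1}u|}-\tfrac u{|u|}\Big|^2\Big].$$
This gives the fourth identity. It also gives the strict inequality, since $B$ is not a multiple of $I$ when $\ell\ne0$. ∎

**Lemma A.2.** A symmetric equilibrium $\rho$ exists, and $W_{\rm str}$ is well defined and continuous. If $\tilde\rho$ has density at least $\rho_{\min}>0$ and $\pi_{\tilde\rho}\le\bar r/n+\eta$, then
$$\int f\,|H_\rho-H_{\tilde\rho}|\le C_d\,n\Big(\frac{\eta}{\gamma\rho_{\min}}\Big)^{1/d},\tag{5}$$
where $C_d$ depends only on $d$.

*Proof.* **Existence.** Fix $s$. For almost every $\theta$, the jump of $F^\rho_\theta$ at $\theta\cdot s$ has size $\rho(\{s\})$. The attention that $s$ receives from $\theta$ is the mean of $\Phi$ across this jump. If $s$ is not an atom, then
$$\pi_\rho(s)=\int f(\theta)\,\Phi\big(F^\rho_\theta(\theta\cdot s)\big)\,d\theta.\tag{6}$$

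Finite symmetric games have symmetric equilibria (Nash, 1951). Take these on grids with mesh tending to zero, and let $\rho$ be a weak limit point. A creator's payoff is continuous at profiles where her item differs from all the others. Hence $\pi_\rho\le\bar r/n$ at every non-atom.

Suppose $s$ is an atom. Approach it through non-atoms from both sides of a great circle. For almost every $\theta$, the two limiting attentions are the values of $\Phi$ at the two ends of the jump. By strict convexity, their average exceeds the mean across the jump. So $\pi_\rho(s)<\bar r/n$ at every atom, which contradicts $\int\pi_\rho\,d\rho=\bar r/n$.

Thus $\rho$ is an atomless equilibrium. The same argument shows that every equilibrium is atomless, and that weak limits of equilibria for converging $f$ are equilibria.

**Comparison.** Let $\tilde\rho$ be atomless with $\pi_{\tilde\rho}\le\bar r/n+\eta$. Two independent draws from an atomless law tie only for a null set of $\theta$. So $F^\rho_\theta$ and $F^{\tilde\rho}_\theta$ are continuous for almost every $\theta$. Put $g=F^\rho_\theta-F^{\tilde\rho}_\theta$ and $F_\alpha=F^{\tilde\rho}_\theta+\alpha g$. By (6) and integration by parts in $t$,
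$$\eta\ge\int(\pi_{\tilde\rho}-\pi_\rho)\,d(\rho-\tilde\rho)
=-\int f\int_0^1\!\!\int\Phi'(F_\alpha)\,g\,dg\,d\alpha
=\frac12\int f\int_0^1\!\!\int g^2\,\Phi''(F_\alpha)\,dF_\alpha\,d\alpha.$$

If $\eta=0$, then for almost every $\theta$, $g$ vanishes $|dg|$-almost everywhere, so $g(t)^2=2\int_{-1}^tg\,dg=0$. By (2) and Lemma A.1, all symmetric equilibria give the same welfare. Continuity of $W_{\rm str}$ follows from the closedness above, since $H_\rho$ is weakly continuous in $\rho$.

For (5), formula (2) gives $|H_\rho-H_{\tilde\rho}|\le n\iint\Phi(F_\alpha)|g|\,dt\,d\alpha$. We also have
$$(\Phi|g|)^d\le\Phi g^2\le\Phi''g^2/\gamma,\qquad dF_\alpha\ge(1-\alpha)\rho_{\min}\,p\,dt.$$
Hölder's inequality with exponent $d$ now gives (5), because $((1-\alpha)p)^{-1/(d-1)}$ is integrable in $(t,\alpha)$. ∎

### A.2 Proof of Theorem 4.1 and Proposition 4.4

For a well-specified population, put $x=\hat u_{\lambda_0}$. Conditioning on the ratings and using (1), welfare equals
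$$\mathbb E[x\cdot\nabla H(\hat u_\lambda)]\le\mathbb E\,H(x),\tag{7}$$
with equality at $\lambda_0$.

*Proof of Theorem 4.1(i).* Optimality is (7). Suppose equality also holds at some $\lambda\ne\lambda_0$. Then $\nabla H_{\mathbf v}(\hat u_\lambda)=\nabla H_{\mathbf v}(x)$ almost surely. So the symmetric matrix $(G+\lambda I)^{-1}(G+\lambda_0I)$, read as $G+\lambda_0I$ if $\lambda=\infty$, preserves each maximal cone on which $H_{\mathbf v}$ is linear.

Since $r_1>r_2$, the function $H_{\mathbf v}$ is not linear, so two of these cones share a wall. The wall spans some hyperplane $(v_i-v_j)^\perp$. Hence $v_i-v_j$ is an eigenvector of this matrix, which has the same eigenspaces as $G$. ∎

*Proof of Theorem 4.1(ii).* Here $H_{\mathbf v}\to\bar r$ uniformly on $\mathbb S$. So $W_{\rm non}=\int H_{\mathbf v}Q$ converges uniformly to $\bar rU(\ell,0)$, and the maximizing $\ell$ tends to zero. By (4),
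$$\partial_\ell W_{\rm non}=\bar r\,\big[(b+o(1))\,\varepsilon-(a+o(1))\,\ell\big].$$
At the maximizer, either this vanishes, or $\ell=0$ and it is nonpositive. Hence $\lambda^*_{\rm non}=\ell/\varepsilon\to(b/a)_+$. ∎

*Proof of Proposition 4.4.* At $\lambda_0$, a creator's payoff is $\mathbb EH_{\mathbf s}(x)$ minus a term she does not control. Symmetric equilibrium is therefore the first-order condition for maximizing $\rho\mapsto\mathbb EH_\rho(x)$. This functional is concave by (2), so the equilibria are exactly its maximizers. Now apply (7). ∎

### A.3 Proof of Theorem 4.2

Put $\ell_0=\lambda_0/N$, $\zeta=\ell+\ell_0$ and $Y(\theta)=\theta^\top M\theta-\operatorname{tr}M/d$. The function $Y$ is a nonzero spherical harmonic of degree 2, and $\xi=-\frac12\nabla Y$. Hence $\int|\xi|^2=\frac d2\int Y^2$.

The estimate $\hat u$ is a centered Gaussian with precision matrix $\tau^{-2}(I+Z)$, where $I+Z=(I+\ell M)^2(I+\ell_0M)^{-1}$. Therefore
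$$f=\det(I+Z)^{1/2}(1+\theta^\top Z\theta)^{-d/2}=1-\tfrac d2(2\ell-\ell_0)Y+O(\zeta^2).$$

**Step 1: the creators' response.** We use the Funk–Hecke formula (Groemer, 1996). If $Y_l$ is a spherical harmonic of degree $l$ and $\phi$ is bounded, then
$$\int\phi(\theta\cdot s)\,Y_l(s)\,ds=Y_l(\theta)\int\phi\,P_l\,p\,dt,$$
where $P_l$ is the Gegenbauer polynomial normalized by $P_l(1)=1$. For $l\ge1$, put $T_l(t)=\int_t^1P_l\,p$. It vanishes at $\pm1$. Adding $Y_l$ to the density $\rho$ adds $-Y_l(\theta)T_l(t)$ to $F^\rho_\theta(t)$.

Linearize (6) at $f=\rho=1$. By Funk–Hecke and integration by parts, the derivatives with respect to $f$ and $\rho$ multiply $Y_l$ by, respectively,
$$\int\Phi'(F)\,T_l\,p\,dt\qquad\text{and}\qquad-\frac12\int\Phi''(F)\,T_l^2\,p\,dt<0.\tag{8}$$
So the derivative $\mathcal L$ with respect to $\rho$ is invertible on mean-zero polynomials.

Since $\Phi$ is a polynomial, (6) is a finite sum of bounded, rotation-equivariant multilinear maps of $(f,\rho,\dots,\rho)$ on $C(\mathbb S)$. Such maps send polynomials to polynomials. Indeed, the image of polynomials of bounded degree spans a finite-dimensional rotation-invariant space, and every such space is a finite sum of spaces of harmonics.

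We seek $\tilde\rho=1+\rho_1+\dots+\rho_{3d}$, where $\rho_j$ is homogeneous of degree $j$ in $Z$ with mean-zero polynomial coefficients. The degree-$j$ Taylor term of $\pi_{\tilde\rho}$ is $\mathcal L\rho_j$ plus a polynomial determined by $f$ and the earlier terms. Choose $\rho_j$ recursively to make this term constant on $\mathbb S$.

For small $\zeta$ we have $\tilde\rho\ge1/2$, and $\pi_{\tilde\rho}$ is constant up to $O(\zeta^{3d})$. Its $\tilde\rho$-mean is $\bar r/n$. So (5) gives
$$W_{\rm str}=\int H_{\tilde\rho}\,Q+O(\zeta^3).$$

For degree 2, $P_2=(d\,t^2-1)/D$ and $T:=T_2=t(1-t^2)p/D$. Direct differentiation gives
$$\big((1-t^2)^2p^2\big)'=-2D^2\,Tp,\qquad\big((1-t^2)^2p\big)'=-(d+1)D\,T.\tag{9}$$
By the first identity, the multipliers in (8) are $\int d\nu_2/(2D^2)$ and $-\int t^2d\nu_2/(2D^2)$. Thus
$$\tilde\rho=1+\beta Y+O(\zeta^2),\qquad\beta=-\frac{d\,(2\ell-\ell_0)}{2m_2}.$$

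**Step 2: the supply effect.** The posterior mean $x$ has precision $\tau^{-2}(I+\ell_0M)$. The probability density of its direction, weighted by $|x|$, is proportional to $(1+\ell_0\theta^\top M\theta)^{-(d+1)/2}$. It therefore equals $1-\frac{d+1}2\ell_0Y+O(\zeta^2)$.

The difference $F^{\tilde\rho}_\theta-F=-\beta YT+O(\zeta^2)$ has mean exactly zero in $\theta$. Expanding (2) to second order gives
$$\frac{\mathbb EH_{\tilde\rho}(x)}{\mathbb E|x|}=H_0-\Big(\frac{d+1}2\,\ell_0\beta I_1+\frac12\beta^2I_2\Big)\int Y^2+O(\zeta^3),$$
where, by the second identity in (9),
$$I_1=n\!\int\Phi(F)\,T\,dt=\frac{n\int d\nu_1}{(d+1)D},\qquad I_2=n\!\int\Phi'(F)\,T^2\,dt=\frac{n\int t^2d\nu_1}{D^2}.$$
Completing the square, the bracket equals
$$\frac{I_2}2\Big(\beta+\frac{D\ell_0}{2m_1}\Big)^2=\frac d4\,A\,(\ell-\kappa_*\ell_0)^2$$
plus a term independent of $\ell$.

**Step 3: the ranking effect.** By (2) and Funk–Hecke, the restriction of $H=H_{\tilde\rho}$ to $\mathbb S$ is a polynomial in $(\theta,Z)$ that equals $H_0$ at $Z=0$. Also $\hat u=x-(\ell-\ell_0)Mx+O(\zeta^2|x|)$. By (1) and Taylor's formula,
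$$\begin{aligned}H(x)-x\cdot\nabla H(\hat u)&=H(x)-H(\hat u)-(x-\hat u)\cdot\nabla H(\hat u)\\&=\tfrac12H_0(\ell-\ell_0)^2\,|x|\,|\xi(x/|x|)|^2+O(\zeta^3|x|).\end{aligned}$$
Combining this with Step 2, there is $C_N\to H_0\,\mathbb E|u|$, independent of $\ell$, such that
$$W_{\rm str}=C_N-\frac d4\,\mathbb E|x|\Big(\int Y^2\Big)\Big[H_0(\ell-\ell_0)^2+A(\ell-\kappa_*\ell_0)^2\Big]+O(\zeta^3).\tag{10}$$

**Step 4: the global maximizer.** As $N\to\infty$, the welfare of any pair $(\rho,\ell)$ converges uniformly to its value at $\varepsilon=0$. By (1), isotropy of $u$, and Jensen's inequality in (2), this value satisfies
$$\mathbb E[u\cdot\nabla H_\rho(B^{-1}u)]\le\mathbb E|u|\int H_\rho\le H_0\,\mathbb E|u|.$$
Here we used $\int F^\rho_\theta\,d\theta=F$. Since $\Psi$ is strictly convex, equality in the last step forces $H_\rho=H_0$ on $\mathbb S$. The left side is then $H_0U(\ell,0)$, which is strictly smaller if $\ell>0$.

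By compactness, for each $\ell_1>0$ the supremum over all $\rho$ and all $\ell\in[\ell_1,\infty]$ is below $H_0\,\mathbb E|u|$. Together with (10), this shows that the maximizing $\ell$ tends to zero.

The bracket in (10) is minimized at $\kappa\ell_0$. Comparing the maximizer with this point gives
$$(\ell-\kappa\ell_0)^2=O\big(|\ell-\kappa\ell_0|^3+\ell_0^3\big).$$
Hence $\ell=\kappa\ell_0+O(N^{-3/2})$, which is the claimed formula.

**Step 5: the bounds on $\kappa$.** Clearly $\kappa_*>1/2$. It remains to show $D\,m_2<d\,m_1$.

For a geometric profile and $t\ge0$, write $\delta+(1-\delta)F(\pm t)=\frac{1+\delta}2(1\pm z)$, where $z$ increases with $t$. The ratio of the densities of $|t|$ under $\nu_2$ and $\nu_1$ is proportional to
$$p(t)\,\frac{(1+z)^{n-3}+(1-z)^{n-3}}{(1+z)^{n-2}+(1-z)^{n-2}}=\frac{p(t)}{1+z\tanh\big((n-3)\operatorname{artanh}z\big)}.$$
This is nonincreasing in $t$ because $d\ge3$ and $n\ge3$. Hence $m_2\le m_1$.

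For a regular top-$K$ profile and any $t_0<1$, the mass $\nu_1([-1,t_0])$ is exponentially small in $n$. The total mass is at least a fixed negative power of $n$, since $\Phi'(z)\ge(r_1-r_2)z^{n-2}$. So $m_1\to1$, while $m_2\le1$. ∎

### A.4 Proof of Theorem 4.5 and Theorem 4.3

**Lemma A.3.** Fix a regular top-$K$ profile and put $h=n^{-1/D}$. For every $L$, there are smooth functions $V_j$ of $(B,\varepsilon,M)$ such that, uniformly on compact sets,
$$\frac{W_{\rm str}}{\bar r}=U-\frac D2C_r\,h^2\int f^{-2/D}Q+\sum_{j=3}^Lh^jV_j+O(h^{L+1}).\tag{11}$$

*Proof.* Let $\rho$ be a positive density that is smooth in $\theta$ and in any parameters. The cap of geodesic radius $\varphi$ about $\theta$ has $\rho$-mass $y^D$, where $y/\varphi$ is smooth near $\varphi=0$ and equals $(\vartheta\rho(\theta))^{1/D}$ there.

Write (6) in polar coordinates about $s$. Along each ray, replace the distance $\varphi$ from $s$ to $\theta$ by the corresponding $y$. This is a smooth change of variable near zero. Make the same substitution, for caps about $s$, in $H_\rho(s)=n\int t\,\Phi(F^\rho_s)\,dF^\rho_s$. Caps whose mass is bounded below contribute exponentially little. So for a small fixed $y_0$, both $n\pi_\rho(s)$ and $H_\rho(s)$ have the form
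$$n\int_0^{y_0}\Phi(1-y^D)\,E(s,y)\,d(y^D)+O(e^{-cn}),$$
with $E$ smooth in $s$, $y$ and the parameters. For the payoff, $E=f/\rho+O(y)$. For $H_\rho$,
$$E=\cos\varphi=1-\tfrac12(\vartheta\rho)^{-2/D}y^2+O(y^3).$$

Expand $E$ in powers of $y$ and use the beta integral
$$n\int_0^1\Phi(1-z)\,z^{j/D}\,dz=\frac{\Gamma(n+1)}{\Gamma(n+1+j/D)}\sum_{k\le K}r_k\frac{\Gamma(k+j/D)}{\Gamma(k)}.$$
By Stirling's series, the prefactor is $h^j$ times an asymptotic series in $1/n=h^D$ with leading term 1. So both quantities have expansions to all orders in $h$ with smooth coefficients, beginning
$$n\pi_\rho=\bar r\,f/\rho+O(h),\qquad H_\rho=\bar r\Big(1-\frac D2C_r\,h^2\rho^{-2/D}\Big)+O(h^3).$$
This remains true if $\rho$ depends smoothly on $h$, by treating $h$ as one more parameter.

Now start from $\tilde\rho=f$. Suppose $\tilde\rho=f+O(h)$ is a probability density, polynomial in $h$, with $n\pi_{\tilde\rho}=\bar r+h^jE_j+O(h^{j+1})$ for some $j\ge1$. The identity $\int n\pi_{\tilde\rho}\,\tilde\rho=\bar r$ forces $\int E_jf=0$. So we may add $h^jE_jf/\bar r$ to $\tilde\rho$. This changes $\bar rf/\tilde\rho$ by $-h^jE_j+O(h^{j+1})$, and the remaining terms by $O(h^{j+1})$.

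By induction, the payoff error can be made smaller than any prescribed power of $h$. Lemma A.1 and (5) then give $W_{\rm str}=\int H_{\tilde\rho}Q+O(h^{L+1})$. Expanding $H_{\tilde\rho}$ gives (11). ∎

*Proof of Theorem 4.5.* Let $\tilde W$ be the right side of (11) without the remainder, and let $\tilde\ell$ maximize it. Both $\tilde W$ and $W_{\rm str}/\bar r$ converge uniformly to $U(\ell,0)$, so both maximizers tend to zero.

By (4) and integration by parts, at $\ell=\varepsilon=0$,
$$\frac D2\,\partial_\ell\int f^{-2/D}Q=\int wf_0^{-2/D}\operatorname{div}(f_0\xi)=\Xi.$$
Thus, as $\ell,\varepsilon,h\to0$,
$$\partial_\ell\tilde W=(b+o(1))\,\varepsilon-(a+o(1))\,\ell-(C_r\Xi+o(1))\,h^2.\tag{12}$$
The first-order condition on $\ell\ge0$ gives the claimed formula for $N\tilde\ell$.

On a fixed neighborhood of zero we have $\partial_\ell^2\tilde W\le-a/2$. So the true maximizer lies within $O(h^{(L+1)/2})$ of $\tilde\ell$. Since $N$ is bounded by a power of $n$, this is $o(1/N)$ for large $L$. ∎

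*Proof of Theorem 4.3.* By (7), we may replace $u$ by $x\sim\mathcal N(0,S)$, where $S^{-1}=\tau^{-2}(I+\lambda_0G^{-1})$. Redefine $M=(G+\lambda_0I)^{-1}$ and $\ell=\lambda-\lambda_0\in[-\lambda_0,\infty]$. Then $\hat u=(I+\ell M)^{-1}x$.

This is the setting of Lemmas A.1 and A.3 with $\varepsilon=0$, and $\ell=0$ is now an interior point. Equation (12) and the concavity argument give
$$\lambda^*_{\rm str}-\lambda_0=-\big(C_r\Xi/a+o(1)\big)h^2,$$
where $a$ and $\Xi$ are computed for $x$ and this $M$.

It remains to show $\Xi>0$. Put $q=\theta^\top S^{-1}\theta$. Then $f_0\propto q^{-d/2}$ and $w\propto q^{-1/2}$, so $wf_0^{-2/D}\propto q^{(d+1)/(2D)}$ increases with $q$. In an eigenbasis of $G$, with eigenvalues $g_i$,
$$-\xi\cdot\nabla q=\frac{\lambda_0}{\tau^2}\sum_{i,j}\theta_i^2\theta_j^2\Big(\frac1{g_i+\lambda_0}-\frac1{g_j+\lambda_0}\Big)\Big(\frac1{g_i}-\frac1{g_j}\Big).$$
Every term is nonnegative. The sum is positive almost everywhere because the $g_i$ are not all equal. ∎

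### A.5 Proof of Corollary 4.6

Put $e=\bar u/|\bar u|$, $t=\theta\cdot e$ and $\Delta=(\operatorname{tr}M-d\,e^\top Me)/D$. Then $\Delta>0$ in a trend market and $\Delta<0$ in a niche market. By Theorems 4.1(ii) and 4.5, it suffices to show that $b/a-\lambda_0$ and $\Xi$ both have the sign of $\Delta$.

Averaging $\xi\cdot e$ over the latitude $\{\theta\cdot e=t\}$ gives $\Delta\,t(1-t^2)$. Let
$$\mathcal Z(z)=\int_0^\infty y^{d-1}\exp(-y^2/2+zy)\,dy,$$
and let $X=X_z$ have density proportional to the integrand. Then $(\log\mathcal Z)'=\mathbb EX>0$ and $(\mathbb EX)'=\operatorname{Var}X>0$. At $z=|\bar u|t/\tau$ we have $f_0\propto\mathcal Z(z)$ and $w=\tau\,\mathbb EX$.

**The non-strategic term.** Since $\nabla\mu=-\tau^{-2}(u-\bar u)\mu$ and $\xi\cdot M\theta=-|\xi|^2$,
$$b=\lambda_0a+\lambda_0\,|\bar u|\,(e^\top Me)\,\Delta\int t(1-t^2)\,f_0\,p\,dt.$$
The integral is positive because $f_0$ increases with $t$.

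**The crowding index.** Differentiating $wf_0^{-2/D}$ shows that $\Xi$ is a positive multiple of
$$\Delta\int t(1-t^2)\,\psi(|\bar u|t/\tau)\,p\,dt,\qquad\psi=\mathcal Z^{1-2/D}\,(\mathbb EX)^2\Big(\frac2D-\operatorname{Var}\frac X{\mathbb EX}\Big).$$
So it suffices to show that $\psi$ is strictly increasing.

Let $p_1,p_2$ be densities with mean one such that $\log(p_2/p_1)$ is a quadratic with leading coefficient $-c<0$. Then
$$0\le\int(p_2-p_1)\log\frac{p_2}{p_1}=-c\int y^2\,(p_2-p_1),$$
so $p_2$ has the smaller variance.

The density of $X/\mathbb EX$ is $y^{d-1}$ times the exponential of a quadratic. Its leading coefficient $-(\mathbb EX)^2/2$ decreases with $z$, so $\operatorname{Var}(X/\mathbb EX)$ is nonincreasing. Comparison with the mean-one gamma density of shape $d$ shows that this variance is at most $1/d<2/D$.

Since $D\ge2$, all three factors of $\psi$ are positive and nondecreasing, and the second is strictly increasing. ∎
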